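\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{exe}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}

\title{\bf Stationary Solutions of Nonlinear Generalized Langevin Equations: Classification of the Noise and the Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the equation $V(t)=V(0)+\int_0^tM(t-s,V(s))\,ds+L(t)$ in $\R^d$, where the additive noise $L$ is only required to be independent of $V(0)$. We determine when it has a strictly stationary solution with marginal law $\pi$. We assume that the $L^1(\pi)$ norm of $M(t,\cdot)$ is locally in $L^q$ for some $q>1$, and that the characteristic function of $\pi$ is nonzero on a dense set. Thus $M$ may be nonlinear and discontinuous in space and may have a fractional singularity in time. After centering, $L$ must be distributed as the sum of a Gaussian process with stationary increments and an independent L\'evy process. The time-dependent part of $M$ must be a matrix multiple of $\nabla\log\pi$, in the weak sense, with the matrix given by the Gaussian covariance. Together with a balance equation for the jumps, these conditions are also sufficient. We give two applications, both under first moment conditions. For a particle subject to friction with memory, stationarity forces Gaussian noise and a Maxwell--Boltzmann law. For the scalar overdamped fractional equation with a nonzero force, it forces fractional Brownian noise.
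\end{abstract}

\section{Introduction}

The fluctuation-dissipation theorem prescribes the covariance of the random force that keeps a system with memory in equilibrium. It says nothing else about the law of that force. In models the force is usually sampled independently of the initial state, and it is often taken to be non-Gaussian. This paper determines which forces, and which memory terms, are then compatible with equilibrium.

The solutions we study are the following.

\begin{df}\label{def}\emph{Equilibrium Solution}

Let $\pi$ be a probability measure on $\R^d$, and let $M:(0,\infty)\times\R^d\to\R^d$ be a Borel function such that, for some $q\in(1,\infty)$,
\begin{equation}\tag{H1}
\int_0^T\Big(\int|M(t,z)|\,\pi(dz)\Big)^q dt<\infty\quad\text{for all }T>0 .
\end{equation}
An \emph{equilibrium solution} is a measurable, stochastically continuous, strictly stationary process $V=(V(t);\,t\ge0)$ with marginal law $\pi$, such that the process $L$ defined by
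\begin{equation}\label{gle}
V(t)=V(0)+\int_0^tM(t-s,V(s))\,ds+L(t)
\end{equation}
is independent of $V(0)$. We call $M$ the \emph{memory kernel} and $L$ the \emph{noise}.
\end{df}

Subtracting $\int M(t,z)\pi(dz)$ from $M$ changes $L$ by a deterministic function. We therefore assume that $M$ is \emph{centered}, that is, that this integral vanishes. Let $\varphi(u)=\int e^{iu\cdot z}\pi(dz)$. Our second hypothesis is that
\begin{equation}\tag{H2}
G=\{u\in\R^d:\varphi(u)\ne0\}\quad\text{is dense in }\R^d .
\end{equation}
It holds if $\pi$ has an exponential moment or is infinitely divisible.

\begin{exe}\label{exgou}\emph{GOU Type Processes}

Let $d=1$ and $M(t,z)=-\Gamma(t)z$, and let $\rho$ solve $\rho+\Gamma*\rho=1$. Then \eqref{gle} is solved by $V(t)=V(0)\rho(t)+\int_0^t\rho(t-s)\,dL(s)$. This is a generalized Ornstein--Uhlenbeck (GOU) type process in the sense of Stein, Lopes and Medino \cite{SLM}; see also \cite{Medino}. A constant $\Gamma$ gives the Ornstein--Uhlenbeck process, and $\Gamma(t)=a^2t$ gives the Cosine process.
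\end{exe}

\begin{exe}\emph{Nonlinear and Fractional Langevin Equations}

For $M(t,z)=b(z)+\int_0^t\gamma(s,z)\,ds$, equation \eqref{gle} is the integrated form of
\[
\dot V(t)=b(V(t))+\int_0^t\gamma(t-s,V(s))\,ds+\dot L(t).
\]
This is the form that Zwanzig's projection gives to the evolution of a set of observables (see \cite{CHK}). The singular kernel $M(t,z)=t^{2H-1}F(z)$, with $0<H<1/2$, gives the overdamped fractional equation of \cite{LLL}.
\end{exe}

Our main result is that, under (H1) and (H2), an equilibrium solution exists if and only if there are objects $D$, $W$, $\Lambda$ and $j$ with the following properties.

\begin{itemize}
\item[(A)] $D$ is a real $d\times d$ matrix function that is in $L^q(0,T)$ for all $T$, and $W$ is a centered Gaussian process with
\begin{equation}\label{cov}
\E[W(t)W(s)^{\top}]=S(t)+S(s)^{\top}-S(t-s)\quad(0\le s\le t),\qquad S(t)=\int_0^tD(r)\,dr .
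\end{equation}
\item[(B)] $\Lambda$ is a L\'evy process without Gaussian part, independent of $W$. We write $\E e^{iu\cdot\Lambda(t)}=e^{t\psi(u)}$ and denote its generator by $\mathcal A$.
\item[(C)] $j$ is a vector of tempered distributions, not depending on $t$, and for almost every $t$,
\begin{equation}\label{fdt}
M(t,\cdot)\,\pi=D(t)\nabla\pi+j,\qquad \operatorname{div}j=\mathcal A^*\pi .
\end{equation}
\end{itemize}

\noindent Moreover, the noise of every equilibrium solution then has the law of $W+\Lambda$. With $\widehat M(t,u)=\int M(t,z)e^{iu\cdot z}\pi(dz)$, the precise meaning of \eqref{fdt} is
\begin{equation}\label{fdtF}
\widehat M(t,u)+i\varphi(u)D(t)u=\hat\jmath(u),\qquad -iu\cdot\hat\jmath(u)=\psi(u)\varphi(u),\qquad u\in\R^d .
\end{equation}
So the past can be remembered only through $\nabla\log\pi$, and the part of the noise that is correlated in time must be Gaussian. Jumps are allowed, but they must be Poissonian and independent of the rest. The law $\pi$ need not be Gaussian.

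The question comes from \cite{SLM}, where the definition allows any noise, while stationarity is settled for Brownian noise: Theorem 2.2 there shows that $\rho$ must be exponential. For linear equations, the relation between memory and covariance is due to Kubo \cite{Kubo}, and Hanke \cite{Hanke} gives a rigorous version for a class of Gaussian forces. Stationarity of the first two moments for affine Volterra equations with Brownian noise is studied in \cite{GP}.

For nonlinear equations, the shape of the first identity in \eqref{fdt} is known from formal projection calculations \cite{MF}. Gaussian forces that preserve a Gibbs law arise from harmonic heat baths \cite{Zwanzig} and from Markovian embeddings \cite{LS}. Without memory, \eqref{fdt} is the stationary Fokker--Planck equation, used in \cite{EK} to build L\'evy-driven systems with a prescribed law. Mazur and Bedeaux \cite{MB} argued, for Langevin equations, that causality and time-reversal invariance lead to Gaussian noise. We assume no reversibility, and no moments or structure of $L$. Forces extracted from molecular simulations are often both correlated and non-Gaussian, and \cite{Kiefer} asks for ways of sampling them. Our result shows that, unless such a force is of the form $W+\Lambda$, sampling it independently of the initial state cannot be exact under (H1) and (H2).

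The paper proceeds as follows. Section 2 computes the characteristic functional of the noise. By conditioning on many large increments, Theorem \ref{poly} shows that its memory term is polynomial in the frequency. In Section 3, Theorem \ref{nec} proves that (A)--(C) are necessary and Theorem \ref{suf} proves that they are sufficient. Section 4 gives examples, including one with stable marginals, jumps and memory. Section 5 contains the two applications, and Section 6 concludes.

\section{Equilibrium Solutions Driven by an Arbitrary Noise}

In this section $V$ is an equilibrium solution, and (H2) is not assumed. The set $G$ is open and symmetric, and contains $0$. For $u\in G$, put
\[
m(t,u)=-i\,\frac{\widehat M(t,u)}{\varphi(u)},\qquad \M(t,u)=\int_0^tm(s,u)\,ds .
\]
Then $m(t,0)=0$. Let $2\kappa=1-1/q$. By H\"older's inequality,
\begin{equation}\label{holder}
\int_I|m(t,u)|\,dt\le C|I|^{2\kappa}
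\end{equation}
for intervals $I$ in a bounded set and $u$ in a compact subset of $G$.

A \emph{step function} is a function $g(\tau)=\sum_{t_l>\tau}\theta_l$ on $[0,\infty)$, where $0<t_1<\dots<t_k$ and $\theta_l\in\R^d$. We write
\[
\langle g,L\rangle=\int g\cdot dL=\sum_l\theta_l\cdot L(t_l),\qquad \chi(g)=\E e^{i\langle g,L\rangle}.
\]

\begin{lema}\label{formula}
If all the values of $g$ lie in $G$, then $\chi(g)=e^{\ell(g)}$, where
\begin{equation}\label{ell}
\ell(g)=\int_0^\infty\sum_{t_l>\tau}\theta_l\cdot m(t_l-\tau,g(\tau))\,d\tau .
\end{equation}
\end{lema}

\begin{proof}
The integral in \eqref{gle} is continuous in $t$ with values in $L^1(\mathbb P)$, because translations are continuous in $L^1(dt\otimes\pi)$. Hence $L$ is stochastically continuous. Let $L_\tau$ be the noise associated by \eqref{gle} with $V(\tau+\cdot)$. By stationarity, $(V(\tau),L_\tau)$ has the law of $(V(0),L)$; to see this, approximate $M$ in $L^1(dt\otimes\pi)$ by continuous functions with compact support, and then the integrals by Riemann sums.

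For $0\le\tau\le t_1$, put
\[
Y_l(\tau)=V(t_l)-\int_\tau^{t_l}M(t_l-s,V(s))\,ds=V(\tau)+L_\tau(t_l-\tau).
\]
This is absolutely continuous in $\tau$, with derivative $M(t_l-\tau,V(\tau))$. Let $u=g(0)$ and $\chi_\tau=\chi(g(\tau+\cdot))$. Apply the chain rule to $\exp(i\sum_l\theta_l\cdot Y_l(\tau))$ and take expectations. Since $V(s)$ and $L_s$ are independent,
\begin{equation}\label{ode}
\varphi(u)(\chi_\tau-\chi_0)=i\int_0^\tau\sum_l\theta_l\cdot\widehat M(t_l-s,u)\,\chi_s\,ds .
\end{equation}
This identity holds for every step function. If $u\in G$, it gives
\[
\chi_0=\chi_{t_1}\exp\int_0^{t_1}\sum_l\theta_l\cdot m(t_l-s,u)\,ds ,
\]
and the lemma follows by induction on $k$.
\end{proof}

Since $m(t,0)=0$, shifting $g$ to the right does not change $\ell(g)$. Let $X$ and $Y$ be the increments of $L$ over two consecutive intervals of lengths $s$ and $t$. For $u,w\in G$ we obtain
\begin{gather}\label{two}
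\E e^{iu\cdot X+iw\cdot Y}=\exp\{u\cdot\M(s,u)+w\cdot\M(t,w)+w\cdot B_{s,t}(u)\},\\
B_{s,t}(u)=\M(s+t,u)-\M(s,u)-\M(t,u).\nonumber
\end{gather}
The interaction term is linear in the later frequency $w$. We shall show that positivity of the law of $L$ restricts its dependence on $u$ as well.

Write $\|x\|=\min(|x|,1)$. Let $\T_k$ be the space of functions $p(x)=\int e^{iv\cdot x}c_p(dv)$ that are $O(|x|^k)$ at the origin, where $c_p$ is a finite complex measure with compact support in $G$. The condition at the origin means that $c_p$ annihilates the polynomials of degree less than $k$. We use three facts.

\begin{itemize}
\item[(T1)] If $p\in\T_k$, all its derivatives are bounded, and $|\partial^\alpha p(x)|\le C\|x\|^{k-|\alpha|}$ for $|\alpha|\le k$.
\item[(T2)] For even $k$ there is $p_k\in\T_k$ with $C^{-1}\|x\|^k\le p_k(x)\le C\|x\|^k$. Take $p_k=(1-\phi)^{k/2}$, where $\phi$ is the characteristic function of the uniform law on a small ball about $0$.
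\item[(T3)] If $f$ is continuous on $G$ and $\int f\,dc_p=0$ for all $p\in\T_k$, then $f$ agrees on $G$ with one polynomial of degree less than $k$. Indeed, the functional $p\mapsto\int f\,dc_p$ on $\T_0$ vanishes on the common kernel of the functionals $p\mapsto\partial^\alpha p(0)$, $|\alpha|<k$. So it is a linear combination of them, and we evaluate it at $p(x)=e^{iv\cdot x}$.
\end{itemize}

From now on $h$ ranges over $\{2^{-k}:k\ge0\}$. When the kernel is singular, the increments of $L$ over time $h$ can be much larger than $\sqrt h$. The next lemma shows that increments of order one nevertheless occur at a finite rate.

\begin{lema}\label{rate}
There are an even integer $n$ and constants $\varepsilon,C>0$ such that the increments $X,Y$ of $L$ over any two consecutive intervals of length $h$ satisfy
\begin{equation}\label{mom}
\E\|X\|^2\le Ch^{2\kappa},\qquad \E\|X\|^n\le Ch,
\end{equation}
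and, for every $C^1$ function $p$ with $|p(x)|\le\|x\|^n$ and $|\nabla p(x)|\le\|x\|^{n-1}$,
\begin{equation}\label{add}
\E|p(X+Y)-p(X)-p(Y)|\le Ch^{1+\varepsilon}.
\end{equation}
\end{lema}

\begin{proof}
By \eqref{holder}, $\E p_2(X)=\int(e^{u\cdot\M(h,u)}-1)\,c_{p_2}(du)=O(h^{2\kappa})$. This is the first bound. Choose even integers $K$ and $n$, and then $\varepsilon$, such that
\[
\kappa K\ge2,\qquad 2(K+2)/n\le\kappa/2,\qquad \varepsilon(n+K+2)=\kappa/2 .
\]
Put $f(h)=\E p_n(X)=\E p_n(Y)$.

Integrate \eqref{two} against $c_{p_2}(du)\,c_{p_{n+K}}(dw)$, and expand $e^{w\cdot B_{h,h}(u)}$ in powers of $w$ of degree less than $K$. The remainder is $O(h^{2\kappa K})=O(h^4)$. The term with multi-index $\alpha$ is a constant times
\[
\Big(\int e^{u\cdot\M(h,u)}B_{h,h}(u)^\alpha\,c_{p_2}(du)\Big)\ \E\,\partial^\alpha p_{n+K}(Y).
\]
The first factor is $O(h^{2\kappa})$, also when $\alpha=0$. The second is $O(f(h))$, by (T1) and (T2). Therefore
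\begin{equation}\label{joint}
\E\|X\|^2\|Y\|^{n+K}\le C\big(h^{2\kappa}f(h)+h^4\big).
\end{equation}

Let $a$ be the smaller and $b$ the larger of $\|X\|$ and $\|Y\|$. If $a\le h^\varepsilon b$, then $ab^{n-1}\le h^\varepsilon b^n$. If $b\le h^{2/n}$, then $ab^{n-1}\le h^2$. In the remaining case $a^{n+K+2}\ge h^\kappa b^n$, so $ab^{n-1}\le h^{-\kappa}\|X\|^2\|Y\|^{n+K}$. With \eqref{joint} this gives
\[
\E\,ab^{n-1}\le C\big(h^\varepsilon f(h)+h^2\big).
\]
For $p$ as in the statement, $|p(X+Y)-p(X)-p(Y)|\le Cab^{n-1}$. This follows from boundedness if $a=1$, and from the mean value theorem if $a<1$.

Taking for $p$ a multiple of $p_n$, we get
\[
(1-Ch^\varepsilon)\frac{f(h)}h\le\frac{f(2h)}{2h}+Ch .
\]
The errors are summable over dyadic $h$, so $f(h)=O(h)$. The remaining assertions follow.
\end{proof}

We fix $n$ and $K$ as above and put $N=nK$. For $p\in\T_N$, define
\[
\beta_p(t)=-i\int m(t,v)\,c_p(dv).
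\]
Since $m(t,-v)=-\overline{m(t,v)}$, the function $\beta_p$ is real when $p$ is real. For $J=[s,s+h)$ we write $X_J=L(s+h)-L(s)$.

\begin{lema}\label{palm}
Let $p\in\T_N$. Let $g$ be a step function with values in $G$ that is constant on $J=[s,s+h)$, and put $g^0=g1_{J^c}$. Then
\begin{equation}\label{p0}
\E p(L(h))=\int v\cdot\M(h,v)\,c_p(dv)+O(h^{1+\kappa}),
\end{equation}
\begin{multline}\label{p1}
\E\big[p(X_J)e^{i\langle g^0,L\rangle}\big]=\chi(g^0)\Big\{\E p(L(h))\\
+i\sum_{t_l>s}\theta_l\cdot\Big(\int_J\beta_p(t_l-\tau)\,d\tau-\int_0^h\beta_p(\tau)\,d\tau\Big)\Big\}+O(h^{1+\kappa}).
\end{multline}
For fixed $p$ and $t_1,\dots,t_k$, the error is uniform when $s$ is bounded and the values of $g$ stay in a compact subset of $G$.
\end{lema}

\begin{proof}
Let $u=\sum_{t_l>s}\theta_l$ be the value of $g$ on $J$. For $v$ in the support of $c_p$, put $\lambda(v)=\ell(g^0+v1_J)-\ell(g^0)$. By \eqref{ell},
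\begin{equation}\label{lam}
\lambda(v)=v\cdot b+(v-u)\cdot\M(h,v)+\sum_{t_l>s}\theta_l\cdot\int_Jm(t_l-\tau,v)\,d\tau,
\end{equation}
where $b=\int_0^s[m(s+h-\tau,g(\tau))-m(s-\tau,g(\tau))]\,d\tau$. The vector $b$ is a signed sum of boundedly many integrals of $m$ over intervals of length $h$. Thus $\lambda(v)=O(h^{2\kappa})$.

On the other hand, $e^{\lambda(v)}=\E[e^{iv\cdot X_J}e^{i\langle g^0,L\rangle}]/\chi(g^0)$, and $|\chi(g^0)|$ is bounded below. Insert
\[
e^{iv\cdot x}=1+1_{\{|x|\le1\}}\sum_{r=1}^{n-1}\frac{(iv\cdot x)^r}{r!}+O(\|x\|^n).
\]
By \eqref{mom}, $e^\lambda=1+P+R$, where $P$ is a polynomial of degree less than $n$, $P=O(h^\kappa)$ and $R=O(h)$. For small $h$, $\lambda$ is the principal logarithm of this expression, so
\[
\lambda=\sum_{r=1}^{K-1}\frac{(-1)^{r-1}}rP^r+R+O(h^{1+\kappa}).
\]
The measure $c_p$ annihilates all these polynomials. Hence
\[
\int e^\lambda\,dc_p=\int R\,dc_p=\int\lambda\,dc_p+O(h^{1+\kappa}).
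\]
The left side is $\E[p(X_J)e^{i\langle g^0,L\rangle}]/\chi(g^0)$. Substituting \eqref{lam} with $g=0$ gives \eqref{p0}, and then with general $g$ gives \eqref{p1}.
\end{proof}

If $\beta_p$ were not constant, each large increment would act on the law of the future noise as a first order differential operator. The next proof shows that positivity cannot survive many such steps.

\begin{thm}\label{poly}
Let $V$ be an equilibrium solution. For every $p\in\T_N$, the function $\beta_p$ is almost everywhere constant. For every $t$, the function $\M(t,\cdot)-t\M(1,\cdot)$ agrees on $G$ with a polynomial of degree less than $N$.
\end{thm}

\begin{proof}
The second assertion follows from the first and (T3). For the first, we may assume that $p\ge0$, by taking real and imaginary parts and adding a multiple of $p_N$. By \eqref{add}, the limit $a=\lim_{h\to0}\E p(L(h))/h\ge0$ exists. Extend $\beta=\beta_p$ by zero to negative times.

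For $r>0$, let $\mathcal F(r)$ be the class of path functionals $F=\int e^{i\langle g,\cdot\rangle}\,\sigma(dg)$ of the following kind. The step function $g$ vanishes outside a fixed finite family of disjoint intervals in $[r,\infty)$ and is constant on each of them. The finite complex measure $\sigma$ is carried by those $g$ whose values lie in a fixed compact subset of $G$.

For a smooth probability density $\zeta$ with compact support in $(0,\infty)$, let $\partial_\zeta$ denote differentiation of functionals in the direction of the smooth path $\zeta*\beta$. It multiplies $e^{i\langle g,\cdot\rangle}$ by $i\sum_l\theta_l\cdot(\zeta*\beta)(t_l)$. So these operators commute and preserve $\mathcal F(r)$. If $g$ vanishes on $[0,r)$, then $\sum_{t_l>s}\theta_l=0$ for $s<r$. Therefore \eqref{p1} gives, for $F\in\mathcal F(r)$ and $\operatorname{supp}\zeta\subset(0,r)$,
\begin{equation}\label{force}
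\lim_{h\to0}\frac1h\int\zeta(s)\,\E\big[p(X_{[s,s+h)})F(L)\big]\,ds=\E\big[(a+\partial_\zeta)F(L)\big].
\end{equation}

Let $\zeta_1,\dots,\zeta_k$ have supports in $(0,r)$, each strictly to the left of the next. We claim that
\begin{equation}\label{pos}
\E\Big[\prod_{l=1}^k(a+\partial_{\zeta_l})F(L)\Big]\ge0\quad\text{for every nonnegative }F\in\mathcal F(r).
\end{equation}
This is clear for $k=0$. For the induction step, put $\mathcal D=\prod_{l<k}(a+\partial_{\zeta_l})$, and choose $r'>0$ to the left of $\operatorname{supp}\zeta_k$ and to the right of the other supports. Let $J=[s,s+h)$, with $s\in\operatorname{supp}\zeta_k$ and $h$ small. Then $p(X_J)F$ is a nonnegative element of $\mathcal F(r')$. Each derivative that falls on $p(X_J)$ produces the increment of a smooth path over $J$, which is $O(h)$. By the induction hypothesis and Leibniz's rule,
\[
0\le\E\big[\mathcal D(p(X_J)F)\big]=\E\big[p(X_J)\,\mathcal DF\big]+O\big(h\,\E|\nabla p(X_J)|+h^2\big).
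\]
The error is $O(h^{1+\kappa})$, uniformly in $s$. Dividing by $h$, integrating against $\zeta_k$ and applying \eqref{force} to $\mathcal DF$ proves \eqref{pos}.

Now fix $t>r$ and $w\in G$. Put $\eta(s)=w\cdot(\beta(t-s)-\beta(r-s))$ and $c=\E e^{iw\cdot(L(t)-L(r))}$. By Lemma \ref{formula}, $c\ne0$. Apply \eqref{pos} to $F=1+\operatorname{Re}(ze^{iw\cdot(L(t)-L(r))})$ for all complex $z$ with $|z|=1$. This gives
\[
|c|\prod_{l=1}^k\Big|a+i\int\zeta_l(s)\eta(s)\,ds\Big|\le a^k .
\]
Suppose that the real function $\eta$ is not almost everywhere zero on $(0,r)$. For some $\delta>0$ it then has infinitely many Lebesgue points there at which $|\eta|>\delta$. Concentrating the $\zeta_l$ near $k$ of them, we obtain $|c|(a^2+\delta^2)^{k/2}\le a^k$ for every $k$, which is impossible. Hence $\eta=0$ almost everywhere on $(0,r)$. Since $r<t$ and $w\in G$ are arbitrary, $\beta$ is almost everywhere constant on $(0,\infty)$.
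\end{proof}

\section{Equilibrium Solutions Driven by Gaussian and L\'evy Noise}

This section proves both directions of the classification. For necessity we use Marcinkiewicz's theorem \cite{Marc}, in the following form: \emph{if a characteristic function on $\R^k$ equals the exponential of a polynomial near the origin, then the law is Gaussian, possibly degenerate.} This form reduces to the usual one by restriction to lines, since a characteristic function on $\R$ that agrees near $0$ with an entire function agrees with it everywhere \cite[Chapter 7]{Lukacs}.

\begin{thm}\label{nec}
Assume \emph{(H1)} and \emph{(H2)}, with $M$ centered, and let $V$ be an equilibrium solution. Then there are $D$, $W$, $\Lambda$ and $j$ satisfying \emph{(A)--(C)}, and $L$ has the law of $W+\Lambda$. This law is determined by $M$ and $\pi$.
\end{thm}

\begin{proof}
By Lemma \ref{formula} and (H2), the law of $L$ is determined by $M$ and $\pi$, and $L$ has stationary increments.

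\medskip\noindent\emph{Step 1: the intensity of the jumps.}
Let $\nu_h=h^{-1}\mathbb P(L(h)\in\cdot\,)$, restricted to $\R^d\setminus\{0\}$. Let $\mathcal C$ be the space of smooth functions that are bounded with all their derivatives and are $O(|x|^N)$ at $0$. By \eqref{add}, $\nu_h(p)$ converges for each $p\in\mathcal C$.

The measures $\|x\|^N\nu_h(dx)$ are bounded and tight on $\R^d\setminus\{0\}$. Boundedness and tightness near $0$ follow from \eqref{mom}, since $N>n$. For tightness at infinity, take a nonnegative $p\in\mathcal C$ that vanishes near $0$ and equals $1$ for $|x|\ge1$. By \eqref{add}, $\nu_h(p(\cdot/R))$ converges as $h\to0$ uniformly in $R\ge1$, and for fixed $h$ it tends to $0$ as $R\to\infty$. Hence there is a measure $\nu$ on $\R^d\setminus\{0\}$ with $\int\|x\|^N d\nu<\infty$ and $\nu_h(p)\to\nu(p)$ for all $p\in\mathcal C$.

If $\|x\|^N\lambda(dx)$ is a finite complex measure on $\R^d\setminus\{0\}$, define
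\[
k_\lambda(v)=\int\Big(e^{iv\cdot x}-1-1_{\{|x|\le1\}}\sum_{r=1}^{N-1}\frac{(iv\cdot x)^r}{r!}\Big)\lambda(dx).
\]
This function is continuous and has polynomial growth, and $\lambda(p)=\int k_\lambda\,dc_p$ for $p\in\T_N$. It follows that \emph{$\lambda$ is determined by its values on $\T_N$}. Indeed, if they all vanish, then $k_\lambda$ is a polynomial on $\R^d$, by (T3) and (H2). Fourier inversion then gives $\lambda(p)=0$ for all $p\in C_c^\infty(\R^d\setminus\{0\})$.

\medskip\noindent\emph{Step 2: a Mecke identity.}
Regard $L$ as a path indexed by the dyadic times. For a dyadic interval $I$ and $p\in\mathcal C$, put
\[
\Pi(I,p)=\lim_{h\to0}\sum_{J\subset I}p(X_J),
\]
where $J$ runs over the dyadic intervals of length $h$. By \eqref{add}, the limit exists almost surely and in $L^1$. We set it equal to $0$ on paths for which it does not exist. We claim that, for every bounded Borel functional $F$,
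\begin{equation}\label{mecke}
\E[\Pi(I,p)F(L)]=\int_I\int p(x)\,\E F\big(L+x1_{(s,\infty)}\big)\,\nu(dx)\,ds .
\end{equation}
This is the type of identity by which Mecke \cite{Mecke} characterized Poisson processes.

As functions of $F$, both sides are integrals against finite complex measures. So it suffices to take $F=e^{i\langle g,\cdot\rangle}$, where $g$ jumps at dyadic times. By continuity and (H2), we may assume that $g$ takes values in $G$. By subdividing $I$, we may assume that $g$ equals a constant $u$ on $I$. On $\R^d\setminus\{0\}$, consider
\[
\lambda_h(dx)=\sum_{J\subset I}\E\big[e^{i\langle g1_{J^c},L\rangle};\,X_J\in dx\big],\qquad |\lambda_h|\le|I|\,\nu_h .
\]
By Theorem \ref{poly}, the terms containing $\beta_p$ in \eqref{p1} cancel. Also $\chi(g1_{J^c})\to\chi(g)$, uniformly in $J$. Hence $\lambda_h(p)\to|I|\chi(g)\nu(p)$ for $p\in\T_N$. By the tightness and the uniqueness statement of Step 1, this convergence holds for all $p\in\mathcal C$. Applying it to $p(x)e^{iu\cdot x}$ gives \eqref{mecke}.

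\medskip\noindent\emph{Step 3: removal of the jumps.}
Fix disjoint dyadic intervals $I_1,\dots,I_k$, and let $g=\sum_lu_l1_{I_l}$. Functions of $g$ will be regarded as functions of $(u_1,\dots,u_k)$. For $\vartheta\in C_c^\infty(\R^d\setminus\{0\})$ with $0\le\vartheta\le1$, and $0\le r\le1$, put
\[
F_r=\exp\Big\{i\langle g,L\rangle-ir\sum_lu_l\cdot\Pi\big(I_l,x\vartheta(x)\big)\Big\}.
\]
For fixed $s$, the increment of $L$ over the dyadic interval of length $h$ containing $s$ tends to $0$ almost surely, by \eqref{mom}. Therefore, almost surely,
\[
F_r\big(L+x1_{(s,\infty)}\big)=F_r(L)\,e^{i(1-r\vartheta(x))g(s)\cdot x}.
\]
By \eqref{mecke},
\[
\frac{d}{dr}\E F_r=\E F_r\iint\frac{\partial}{\partial r}e^{i(1-r\vartheta(x))g(s)\cdot x}\,\nu(dx)\,ds ,
\]
and so
\[
\E F_1=\chi(g)\exp\iint\big(e^{i(1-\vartheta(x))g(s)\cdot x}-e^{ig(s)\cdot x}\big)\nu(dx)\,ds .
\]
The left side is a characteristic function. Let $\vartheta$ increase to $1_{\{|x|>\delta\}}$, where $0<\delta\le1$. By L\'evy's continuity theorem and a deterministic shift,
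\[
\chi^\delta(g)=\chi(g)\exp\Big\{-\iint_{|x|>\delta}\big(e^{ig(s)\cdot x}-1-ig(s)\cdot x\,1_{\{|x|\le1\}}\big)\nu(dx)\,ds\Big\}
\]
is a characteristic function too.

\medskip\noindent\emph{Step 4: the remainder is Gaussian.}
By \eqref{p0} and Theorem \ref{poly}, $\nu(p)=\int v\cdot\M(1,v)\,c_p(dv)$ for $p\in\T_{N+1}$. By (T3), $v\cdot\M(1,v)-k_\nu(v)$ is a polynomial on $G$. Theorem \ref{poly} and \eqref{ell} also show that $\ell(g)-\int g(s)\cdot\M(1,g(s))\,ds$ is a polynomial. Using (H2), we find a polynomial $P$ such that, for all $u_1,\dots,u_k$,
\[
\chi(g)=\exp\Big\{P(g)+\int k_\nu(g(s))\,ds\Big\}.
\]

In particular, each $\chi^\delta$ is smooth, so its law has finite variance. The function $\chi^1$ is the product of $\chi^\delta$ and a compensated compound Poisson factor with jump measure $\nu$ on $\{\delta<|x|\le1\}$. Comparing variances, we see that $\int_{\delta<|x|\le1}|x|^2d\nu$ is bounded as $\delta\to0$. Thus $\nu$ is a L\'evy measure.

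Put $\psi_0(v)=\int(e^{iv\cdot x}-1-iv\cdot x1_{\{|x|\le1\}})\,\nu(dx)$. Letting $\delta\to0$ shows that
\[
\chi(g)\exp\Big\{-\int\psi_0(g(s))\,ds\Big\}
\]
is a characteristic function. It is the exponential of a polynomial, because $k_\nu-\psi_0$ is a polynomial. By Marcinkiewicz's theorem it is Gaussian. By stochastic continuity, the same is true for arbitrary intervals $I_l$.

This functional therefore defines a stochastically continuous Gaussian process with stationary increments. Its mean is linear in $t$, and we add it as a drift to the L\'evy process with exponent $\psi_0$. We conclude that $L$ has the law of $W+\Lambda$, where $W$ is centered Gaussian with stationary increments and $\Lambda$ is as in (B).

\medskip\noindent\emph{Step 5: the relations \eqref{cov} and \eqref{fdt}.}
Put $\Sigma_t=\E[W(t)W(t)^\top]$ and $C_{s,t}=\E[(W(s+t)-W(s))W(s)^\top]$. Comparing the law of $W+\Lambda$ with \eqref{two}, we get, for $u\in G$,
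\begin{equation}\label{compare}
u\cdot\M(t,u)=t\psi(u)-\tfrac12u\cdot\Sigma_tu,\qquad B_{s,t}(u)=-C_{s,t}u .
\end{equation}
The logarithms are identified by continuity in $t$ for the first identity, and by letting $w$ vary near $0$ for the second.

Choose a basis $e_1,\dots,e_d$ of $\R^d$ in $G$. Define $D_0(t)e_l=-\operatorname{Re}m(t,e_l)$ and $S_0(t)=\int_0^tD_0(r)\,dr$. Then $D_0$ is locally in $L^q$, and $C_{s,t}=S_0(s+t)-S_0(s)-S_0(t)$. Since $\Sigma_{s+t}=\Sigma_s+\Sigma_t+C_{s,t}+C_{s,t}^\top$, the function $\Sigma_t-S_0(t)-S_0(t)^\top$ is additive and continuous. So it equals $2tA$ for a symmetric matrix $A$. With $D=D_0+A$ we have
\[
\Sigma_t=S(t)+S(t)^\top,\qquad C_{s,t}=S(s+t)-S(s)-S(t),
\]
which is \eqref{cov}.

By \eqref{compare}, $\M(t,u)+S(t)u$ is additive and continuous in $t$, and its scalar product with $u$ is $t\psi(u)$. Differentiating and multiplying by $i\varphi(u)$ gives \eqref{fdtF} for each $u\in G$ and almost every $t$. Use a countable dense subset of $G$ and continuity in $u$ to obtain \eqref{fdtF} for all $u$, outside a single null set of times.
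\end{proof}

Since $M$ is only measurable, the converse must construct a solution. We use the following case of the superposition principle of Ambrosio and Trevisan \cite[Theorem 7.1]{AT}. \emph{Let $\mu$ be a probability measure on $\R^{\N}$, and let $c_l\in L^1(\mu)$, $l\in\N$, be Borel functions. Suppose that $\int\sum_lc_l\,\partial_l\Phi\,d\mu=0$ for every bounded $C^1$ function $\Phi$ of finitely many coordinates with bounded gradient. Then, for each $T$, there is a continuous process $(\gamma(\tau);\,0\le\tau\le T)$, with law $\mu$ at every time, such that almost surely}
\begin{equation}\label{flow}
\gamma_l(\tau)=\gamma_l(0)+\int_0^\tau c_l(\gamma(s))\,ds\quad\text{\emph{for all $l$ and $\tau$}.}
\end{equation}

\begin{thm}\label{suf}
Assume \emph{(H1)} and \emph{(A)--(C)}. Then there is an equilibrium solution whose noise has the law of $W+\Lambda$.
\end{thm}

\begin{proof}
Since $\E|W(t)-W(s)|^2=2\operatorname{tr}S(t-s)=O((t-s)^{2\kappa})$, the process $W$ has a continuous version. Let $V_0$ have law $\pi$ and be independent of $(W,\Lambda)$, and consider the c\`adl\`ag path $y=V_0+W+\Lambda$. We construct a stationary evolution of such paths, which corresponds to restarting \eqref{gle} at later times.

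\medskip\noindent\emph{Step 1: infinitesimal invariance.}
Define $u$ and $\chi_\tau$ as in the proof of Lemma \ref{formula}, with $L=W+\Lambda$. By \eqref{cov}, the variance of $\sum_l\theta_l\cdot W(t_l-\tau)$ equals $2\sum_l\theta_l\cdot S(t_l-\tau)u$ plus a term that does not depend on $\tau$. Thus
\[
\chi_\tau'=\Big(-\psi(u)+\sum_l\theta_l\cdot D(t_l-\tau)u\Big)\chi_\tau ,
\]
and \eqref{fdtF} shows that \eqref{ode} holds. Write $\mathbf y(s)=(y(t_1-s),\dots,y(t_k-s))$. Then \eqref{ode} says that, for $H(x_1,\dots,x_k)=\exp(i\sum_l\theta_l\cdot x_l)$ and $\tau\le\min_l t_l$,
\begin{equation}\label{inv}
\E H(\mathbf y(\tau))-\E H(\mathbf y(0))=\int_0^\tau\sum_l\E\big[\nabla_lH(\mathbf y(s))\cdot M(t_l-s,y(0))\big]\,ds .
\end{equation}
By Fourier inversion and bounded approximation, \eqref{inv} holds for every bounded $C^1$ function $H$ with bounded gradient.

Let $(f_l,a_l)$ enumerate the pairs made of an element of a countable dense subset of $C_c^\infty(0,\infty)$ and a coordinate index in $\{1,\dots,d\}$. Define
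\begin{align*}
\xi_l(y)&=\int f_l(t)\arctan y^{a_l}(t)\,dt,\\
c_l(y)&=\int\Big(-f_l'(t)\arctan y^{a_l}(t)+\frac{f_l(t)M^{a_l}(t,y(0))}{1+y^{a_l}(t)^2}\Big)dt .
\end{align*}
Each $\xi_l$ is bounded and each $c_l(y)$ is integrable. The map $\xi=(\xi_l)$ is a Borel injection of the Skorokhod space into $\R^{\N}$. Hence it has a Borel image and a Borel inverse. We regard $c_l$ as a function on $\R^{\N}$ that vanishes off this image, and we let $\mu$ be the law of $\xi(y)$.

In \eqref{inv}, take for $H$ a product of arctangents. Multiply by the corresponding product of functions $f_l$, integrate over $t_1,\dots,t_k$, and differentiate at $\tau=0$. This gives $\int\sum_lc_l\,\partial_l\Phi\,d\mu=0$ for every monomial $\Phi$. The coordinates are bounded, so polynomial approximation extends this to all $C^1$ functions of finitely many coordinates.

\medskip\noindent\emph{Step 2: a stationary evolution.}
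Apply the superposition principle on $[0,2T]$, and shift time by an independent uniform variable on $[0,T]$. For $s,\tau\le T_0\le T$ and $R>0$, the shifted process satisfies
\[
|\gamma_l(\tau)-\gamma_l(s)|\le R|\tau-s|+\int_0^{T_0}\big(|c_l|1_{\{|c_l|>R\}}\big)(\gamma(r))\,dr .
\]
Since every marginal is $\mu$, these processes are tight on bounded time intervals as $T\to\infty$. Any limit is a stationary process $\gamma$ on $[0,\infty)$ with marginal $\mu$. It satisfies \eqref{flow}, as one sees by approximating $c_l$ in $L^1(\mu)$ by bounded continuous functions.

Put $y_\tau=\xi^{-1}(\gamma(\tau))$, with $y_\tau=0$ when this is undefined, and $V(\tau)=y_\tau(0)$. Then $V$ is measurable and stationary, with marginal $\pi$.

\medskip\noindent\emph{Step 3: the equation.}
Fix a coordinate $a$ and put $w(\tau,t)=\arctan y^a_\tau(t)$. Almost surely, $\gamma(\tau)$ lies in the image of $\xi$ for almost every $\tau$ and for any prescribed $\tau$. So \eqref{flow} is the weak form of the transport equation
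\[
\partial_\tau w=\partial_tw+M^a(t,V(\tau))\cos^2w .
\]
Testing with functions of $t+\tau$, we find that for each $\tau$, almost surely, for almost every $T>\tau$,
\[
w(\tau,T-\tau)=w(0,T)+\int_0^\tau M^a(T-s,V(s))\cos^2w(s,T-s)\,ds .
\]
Call the right side $w_T(\tau)$. By Fubini's theorem, almost surely, for almost every $T$, it solves $w_T'=M^a(T-\tau,V(\tau))\cos^2w_T$ on $[0,T]$. The coefficient is integrable, so the solution is unique, and it equals $\arctan\big(y_0^a(T)+\int_0^\tau M^a(T-s,V(s))\,ds\big)$.

Hence, for each $\tau$, along some deterministic sequence $T\downarrow\tau$,
\[
y_\tau(T-\tau)=y_0(T)+\int_0^\tau M(T-s,V(s))\,ds\quad\text{almost surely.}
\]
The paths $y_\tau$ and $y_0$ are right-continuous, and the integral converges in $L^1(\mathbb P)$. In the limit we obtain \eqref{gle} with $L=y_0-y_0(0)$. This noise has the law of $W+\Lambda$ and is independent of $V(0)$. Finally, \eqref{gle} shows that $V$ is stochastically continuous.
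\end{proof}

\section{Examples}

The first two examples describe how memory and jumps can occur. The last two show that neither (H2) nor the independence assumption can be omitted from Theorem \ref{nec}.

\begin{exe}\emph{Noise with Independent Increments}

If the noise of an equilibrium solution has independent increments, then $B_{s,t}=0$ in \eqref{two}. Under (H2), the element $M(t,\cdot)$ of $L^1(\pi)$ is then the same for almost all $t$. So Brownian, stable or Poisson noise alone excludes every memory term, linear or not. In Example \ref{exgou} with $\pi$ nondegenerate, $\Gamma$ is constant and $\rho$ is exponential, in agreement with \cite[Theorem 2.2]{SLM}.
\end{exe}

\begin{exe}\emph{Stable Marginals with Jumps and Memory}

Let $1<\alpha<2$ and $\lambda>0$. Let $\pi$ be the density with $\varphi(u)=e^{-|u|^\alpha}$, and let $\Lambda$ be the stable process with $\psi(u)=-\alpha\lambda|u|^\alpha$. Let $\eta$ be an independent, centered, stationary Gaussian process with any continuous covariance $\gamma$. Consider
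\[
dV(t)=\Big(-\lambda V(t)+\int_0^t\gamma(t-s)\frac{\pi'}{\pi}(V(s))\,ds+\eta(t)\Big)dt+d\Lambda(t).
\]
Both $z\pi$ and $\pi'$ are integrable, so (H1) holds. Conditions (A)--(C) hold with $D(t)=\int_0^t\gamma(s)\,ds$, $W(t)=\int_0^t\eta(s)\,ds$ and $j=-\lambda z\pi$. By Theorem \ref{suf}, there is an equilibrium solution with stable marginals. By Theorem \ref{nec}, no other noise law gives one for this kernel and this $\pi$. A constant $\gamma$ gives a stationary, heavy-tailed, nonlinear counterpart of the Cosine process.
\end{exe}

\begin{exe}\emph{A Band-Limited Equilibrium Law}

Let $\pi$ be an even, positive Schwartz density on $\R$ such that $\varphi$ is supported in $[-1,1]$. For instance, normalize $f^2*f^2$, where $\hat f\in C_c^\infty(-\frac12,\frac12)$ is real, even and nonzero. Let $\Lambda_1$ and $\Lambda_2$ be compound Poisson processes of rate one, with jump densities $\pi(x)$ and $(1+\cos3x)\pi(x)$. Their exponents $\psi_1$ and $\psi_2$ agree on $[-1,1]$. So both satisfy (A)--(C) with
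\[
D=0,\qquad j(z)=\int_{-\infty}^z(\pi*\pi-\pi)(x)\,dx,\qquad M(t,z)=j(z)/\pi(z).
\]
Choosing one of the two resulting solutions by a fair coin gives a third equilibrium solution, for which $\E e^{iuL(t)}=\frac12(e^{t\psi_1(u)}+e^{t\psi_2(u)})$.

Suppose this had the form $e^{t\psi(u)-S(t)u^2}$. It equals $e^{-t}$ for large $u$, so $S$ would be linear. The expression would then be exponential in $t$ for every $u$. This fails at $u=3$, where $\psi_1=-1$ and $\psi_2=-\frac12$.
\end{exe}

\begin{exe}\emph{Uncorrelated Noise}

Take a Gaussian equilibrium solution of a linear equation, with nonzero noise. Multiply it by an independent variable that equals $1$ or $2$ with equal probabilities. The product is stationary, solves the same equation and satisfies $\E[L(t)\mid V(0)]=0$. For suitable $t$, the law of $L(t)$ is not Gaussian but has Gaussian tails, so it is not infinitely divisible. Hence $L$ is not of the form $W+\Lambda$.
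\end{exe}

\section{Applications}

We apply the results to the two standard models of a particle in a medium with memory.

\subsection{A Particle in a Force Field}

Let $F:\R^d\to\R^d$ be a Borel force field, not assumed to be conservative. Consider the position $X$ and the velocity $P$ given by
\begin{equation}\label{particle}
\begin{aligned}
X(t)&=X(0)+\int_0^tP(s)\,ds,\\
P(t)&=P(0)+\int_0^tF(X(s))\,ds-\int_0^t\Gamma(t-s)P(s)\,ds+L(t).
\end{aligned}
\end{equation}
A friction kernel $\gamma$, together with an instantaneous friction $\lambda$, corresponds to $\Gamma(t)=\lambda+\int_0^t\gamma(s)\,ds$. The next theorem does not need (H2).

\begin{thm}\label{gibbs}
Let $\Gamma$ be a real function that is in $L^q(0,T)$ for some $q>1$ and all $T$, and is not almost everywhere constant. Let $(X,P)$ be a measurable, stochastically continuous, strictly stationary solution of \eqref{particle}. Suppose that $L$ is independent of $(X(0),P(0))$ and that $\E|P(0)|+\E|F(X(0))|<\infty$. Put $\bar F=\E F(X(0))$. Then:

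\noindent\textit{(i)} $P(0)$ is centered Gaussian, with some covariance $\Sigma$, and is independent of $X(0)$.

\noindent\textit{(ii)} The law $\pi_X$ of $X(0)$ satisfies $\Sigma\nabla\pi_X=(F-\bar F)\pi_X$. If $\Sigma$ is invertible and $F$ is continuous, then $\pi_X$ has a density $e^{-U}$ with $U\in C^1$, and $F-\bar F=-\Sigma\nabla U$.

\noindent\textit{(iii)} $L(t)+t\bar F$ is centered Gaussian, with covariance \eqref{cov} for $D(t)=\Gamma(t)\Sigma$.
\end{thm}

\begin{proof}
The vectors $X(1)$ and $X(0)$ have the same law and an integrable difference. Truncating their coordinates shows that this difference has mean zero, so $\E P(0)=0$. Moving $t\bar F$ into the noise, we may assume that $\bar F=0$. Then $(X,P)$ is an equilibrium solution in $\R^{2d}$, with centered kernel $M(t,(x,y))=(y,F(x)-\Gamma(t)y)$ and noise $(0,L)$.

\textit{(i)} Write $u=(a,b)$. Choose $s,t$ such that $\omega=\int_0^{s+t}\Gamma-\int_0^s\Gamma-\int_0^t\Gamma\ne0$. On $G$ we have
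\[
B_{s,t}(u)=\big(0,\ \omega\,\nabla_b\varphi(u)/\varphi(u)\big).
\]
By Theorem \ref{poly} this is a polynomial. By Marcinkiewicz's theorem, $\varphi(0,b)=e^{-b\cdot\Sigma b/2}$.

The first component of the noise vanishes, so \eqref{two} gives $B_{s,t}(a,b)=B_{s,t}(0,b)$. Hence $\nabla_b\varphi=-\varphi\,\Sigma b$ on $G$. The continuous function $b\mapsto\varphi(a,b)e^{b\cdot\Sigma b/2}$ is therefore locally constant where it is nonzero, so it is constant. This proves independence.

\textit{(ii)} Put $\varphi_X(a)=\varphi(a,0)$ and $\widehat F(a)=\E[F(X(0))e^{ia\cdot X(0)}]$. By \textit{(i)},
\[
u\cdot\widehat M(t,u)=e^{-b\cdot\Sigma b/2}\Big(b\cdot\big[\widehat F(a)+i\varphi_X(a)\Sigma a\big]-i\Gamma(t)\varphi_X(a)\,b\cdot\Sigma b\Big).
\]
We show that the square bracket vanishes. If $\varphi_X(a)\ne0$, then $u\cdot\M(t,u)$ is the continuous logarithm of $t\mapsto\E e^{ib\cdot L(t)}$. It equals its value at $a=0$, so the bracket is zero. If $\varphi_X(a)=0$, then \eqref{ode} with $k=1$ and $t_1$ small gives $u\cdot\widehat M(t,u)=0$ for almost all small $t$, and the bracket is again zero. This is the Fourier transform of $\Sigma\nabla\pi_X=F\pi_X$.

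If $\Sigma$ is invertible and $F$ is continuous, the mollifications $\pi_\epsilon$ of $\pi_X$ satisfy $|\nabla\pi_\epsilon|\le C\pi_\epsilon$ on each ball, uniformly in $\epsilon$. Their logarithms are then locally uniformly Lipschitz. So $\pi_X$ has a positive continuous density, which is $C^1$ by the equation.

\textit{(iii)} Every point $(0,b)$ lies in $G$, and the second component of $m(t,(0,b))$ is $-\Gamma(t)\Sigma b$. By Lemma \ref{formula}, $L$ is centered Gaussian, and \eqref{two} gives its covariance.
\end{proof}

For $d=1$, with $F$ continuous and $\Sigma>0$, this is the Maxwell--Boltzmann law at temperature $\Sigma$. It is obtained without any model of the heat bath.

\subsection{The Overdamped Equation}

\begin{thm}\label{over}
Let $M(t,z)=k(t)F(z)$ be centered, where $k$ is a real function that is not almost everywhere constant. Assume \emph{(H1)} and \emph{(H2)}. An equilibrium solution exists if and only if there is a real matrix $\Theta$ such that $F\pi=\Theta\nabla\pi$ and \eqref{cov}, with $D(t)=k(t)\Theta$, defines a covariance. The noise is then centered Gaussian with this covariance.
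\end{thm}

\begin{proof}
Suppose that an equilibrium solution exists. Subtracting \eqref{fdt} at two times where $k$ takes different values gives $F\pi=\Theta\nabla\pi$. Hence $m(t,u)=-k(t)\Theta u$ on $G$. Lemma \ref{formula}, \eqref{two} and (H2) then give the law of the noise. The converse is Theorem \ref{suf} with $j=0$ and $\Lambda=0$.
\end{proof}

In particular, let $d=1$ and $k(t)=2Ht^{2H-1}$, with $0<H<1$ and $H\ne1/2$. Let $F=-U'$ be continuous and not $\pi$-almost everywhere zero. Under the hypotheses of Theorem \ref{over}, an equilibrium solution exists exactly when $\pi$ has a density proportional to $e^{-U/\Theta}$ for some $\Theta>0$. Its noise is then the fractional Brownian motion with $\E L(t)^2=2\Theta t^{2H}$. For $H<1/2$ this is, up to normalization, the noise selected on physical grounds in \cite{LLL}.

\section{Conclusions}

Under (H1) and (H2), Theorems \ref{nec} and \ref{suf} describe all the kernels and noises for which \eqref{gle} has a stationary solution whose noise is independent of the initial state. The memory acts through $\nabla\log\pi$ and is balanced by a Gaussian force. Any further noise is a L\'evy process, balanced by the instantaneous drift. For the particle model, Theorem \ref{gibbs} derives both the equilibrium law and the law of the force from stationarity and independence.

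We have not treated the endpoint $q=1$ in (H1), drifts without a first moment, or noise that depends on the state. The results concern the existence of equilibrium solutions and the law of their noise. They do not assert pathwise uniqueness or convergence to equilibrium.

\end{document}
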